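# Predictive Parity under Reweighting Forces Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single model, predictive parity is much weaker than calibration: the groups must share a calibration curve, but the curve is arbitrary. Multi-objective systems rank by a weighted sum of several scores, and the weights are often retuned. DiCiccio et al. showed that joint calibration of the scores gives predictive parity for every choice of weights. We ask whether this can be achieved without calibration. For a generic pair of smooth score densities and arbitrary bounded outcomes, we show that parity on any open set of weights forces every weighted sum to be calibrated, after one rescaling and shift common to both groups. For analytic models with positive densities on the unit cube, parity for all weights has the same consequence whenever the two score distributions differ. On the ball, in contrast, the conclusion fails for every pair of positive polynomial densities.

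## 1 Introduction

Predictive parity asks that a score carry the same expected outcome in every group. Calibration asks, in addition, that this expected outcome equal the score. For one model the difference is a matter of labels, since parity survives any increasing transformation of the score. A practitioner can therefore correct a disparity by moving one group onto the scale of the other, however miscalibrated that scale may be.

Large recommender systems predict several outcomes $Y=(Y_1,\dots,Y_K)$ by scores $S=(S_1,\dots,S_K)$ and act on a composite $w\cdot S$. The weights are usually chosen after the models have been trained and audited. DiCiccio, Hsu, Yu, Nandy and Basu [5, Theorem 2] prove that replacing $S$ by $E(Y\mid S,G)$, where $G$ is the group, gives parity for every $w$. We study the converse: *if parity survives a change of weights, must the scores be calibrated?*

Two exceptions are immediate. Replacing $S$ by $aS+b$, with $a$ a scalar, preserves parity for all weights. Parity is also automatic when $(Y,S)$ has the same law in both groups. One might expect many more exceptions, because each weight vector is allowed its own calibration curve. We make three contributions.

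1. **Rigidity for generic score distributions:** Outside a meagre set of pairs of smooth densities, parity on an arbitrarily small open set of weights implies
$$E(w\cdot Y\mid w\cdot S,G)=w\cdot(aS+b)\quad\text{for all }w.$$
The outcomes need only be bounded.

2. **A classification on the cube:** For analytic models with positive densities on $[0,1]^K$, we determine all regression functions that give parity for every weight. Unless the score distributions are identical, the same formula holds.

3. **Counterexamples on the ball:** Every pair of positive polynomial densities on the ball admits parity for all weights with a nonlinear, strictly increasing calibration curve. Rigidity thus depends on the shape of the score space.

Section 2 gives the definitions, Section 3 states the theorems, and Section 4 draws consequences for testing and mitigation. Section 5 discusses limitations. Proofs are in the appendices.

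**Related Work:** For one score, parity is equivalent to calibration within groups after an arbitrary relabelling [1]. Its conflicts with error-rate criteria are studied in [3, 10], and optimal classification subject to it in [2]. Dwork and Ilvento [6] and Wang et al. [13] show that other fairness criteria need not survive composition, and Hsu et al. [9] study utility disparities in systems that combine scores by weights.

Gopalan, Hu and Rothblum [7] and Hegazy, Jordan and Dieuleveut [8] study how to audit and achieve calibration of linear functions of a vector prediction. There, as in the multi-objective results of [5], the target curve is prescribed. Here it is unknown and may depend on $w$. To our knowledge, no earlier result shows that parity alone determines its form.

We borrow three classical ideas. Lemma 1 is a standard fact of vector tomography (see [11]). Identity (7) is the algebra of pooling two strata, familiar from Simpson [12]. The proof of Theorem 3(a) uses the orthogonal expansion of the Radon transform on the ball [4].

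## 2 Problem Statement

Throughout, $K\ge2$ and $G\in\{0,1\}$. The vectors $Y,S\in\mathbb R^K$ are bounded, and $S$ has density $p_g$ in group $g$. Write
$$m_g(s)=E(Y\mid S=s,G=g).$$
Our results concern the population law. With repeated observations they apply to either the per-user or the per-observation law considered in [5].

For $w\ne0$, define the Radon transform
$$R\varphi(w,t)=|w|^{-1}\int_{w\cdot s=t}\varphi(s)\,d\sigma(s),$$
where $\sigma$ is surface measure. Set
$$D_g=Rp_g,\qquad N_g=w\cdot R(m_gp_g),\qquad f_g=N_g/D_g.$$
Then $D_g(w,\cdot)$ is the density of $w\cdot S$ in group $g$, and $f_g(w,t)=E(w\cdot Y\mid w\cdot S=t,G=g)$.

**Definition 1.** The scores satisfy **predictive parity at $w$** if $N_0(w,t)D_1(w,t)=N_1(w,t)D_0(w,t)$ for almost every $t$.

This compares the curves only where both are defined. It omits the ordering condition of [5, Definition 2], so our rigidity theorems also apply under that stronger definition. Parity at $w$ is equivalent to parity at any nonzero multiple of $w$.

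**Definition 2.** The scores are **affinely calibrated** if there are $a\in\mathbb R$ and $b\in\mathbb R^K$ such that, for every $w$,
$$E(w\cdot Y\mid w\cdot S,G)=w\cdot(aS+b)\quad\text{almost surely}.$$

In that case every composite of $aS+b$ is calibrated within both groups. The next lemma expresses the condition in terms of $m_g$.

**Lemma 1.** *For an integrable, compactly supported field $u:\mathbb R^K\to\mathbb R^K$, the following are equivalent:*

1. *$w\cdot Ru(w,\cdot)=0$ almost everywhere, for all $w$ in a set of positive measure;*
2. *the same holds for every $w\ne0$;*
3. *$\operatorname{div}u=0$ as a distribution on $\mathbb R^K$.*

## 3 Rigidity of Predictive Parity

### 3.1 Generic Score Distributions

Let $\Omega\subset\mathbb R^K$ be bounded, open and convex. Let $\mathcal D$ be the set of probability densities in $C^\infty(\mathbb R^K)$ that vanish outside $\Omega$, with the topology of uniform convergence of each derivative. This space is completely metrizable. The open set
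$$\mathcal H=\{(w,w\cdot s):w\ne0,\ s\in\Omega\}$$
parametrizes the hyperplanes that meet $\Omega$.

**Theorem 1.** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal D^2$, consisting of pairs of densities positive on $\Omega$, such that the following hold for every $(p_0,p_1)\in\mathcal G$ and every bounded $Y$.*

*(a) If $f_0=f_1$ almost everywhere on a connected open set $O\subset\mathcal H$, then there are $a,b$ with $f_0(w,t)=at+b\cdot w$ almost everywhere on $O$.*

*(b) If predictive parity holds at almost every $w$ in a nonempty open set, then the scores are affinely calibrated.*

The set $\mathcal G$ does not depend on the outcomes. The regression functions may be discontinuous, and may be designed with full knowledge of $p_0$ and $p_1$. The weights in (b) may all be positive and arbitrarily close to a single deployed vector.

**Remark 1.** The equality $f_0(w,t)=f_1(w,t)$ is marginal outcome fairness [5, Section 6] for the classifier $I\{w\cdot S>t\}$. Part (a) shows that requiring it only near one weight vector and one threshold already makes the marginal outcome linear there.

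### 3.2 Analytic Models on the Cube

Theorem 1 does not decide whether a given pair of densities is rigid. We now give checkable conditions on $Q=[0,1]^K$, the natural range of $K$ predicted probabilities.

**Assumptions**

- **A1.** The scores lie in $Q$, and the restrictions of $p_g$ and $m_g$ to $Q$ extend to real-analytic functions near $Q$.
- **A2.** Both densities are strictly positive on $Q$.
- **A3.** $p_0\ne p_1$.

Examples include distinct truncated Gaussian mixtures or positive polynomial densities, together with polynomial, logistic or probit regressions.

**Theorem 2.** *Under Assumptions (A1)–(A3), suppose that predictive parity holds at all $w$ in some neighborhood of each coordinate vector $e_1,\dots,e_K$. Then the scores are affinely calibrated.*

The hypothesis says that each model satisfies parity, and continues to do so when small multiples of the other models are added to it.

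### 3.3 Counterexamples on the Ball

**Theorem 3.** *Suppose that the scores lie in the closed unit ball, and that one of the following holds:*

*(a) $p_0$ and $p_1$ are strictly positive polynomials on the closed ball;*

*(b) $p_g(s)=\pi_g(|s|)$, where $\pi_g$ is continuous and nonincreasing on $[0,1]$ and positive on $[0,1)$.*

*Then there are bounded regression functions $m_0,m_1$ and a polynomial $\Lambda$, nonlinear and strictly increasing on $[-1,1]$, such that*
$$f_0(w,t)=f_1(w,t)=\Lambda(t)\qquad(|w|=1,\ |t|<1).$$
*In case (a), $m_0$ and $m_1$ are analytic near the closed ball.*

Part (a) shows that the cube cannot be replaced by a ball in Theorem 2. Part (b), applied to smooth densities, shows that Theorem 1 does not extend to all distinct pairs. For examples with binary outcomes, take success probabilities $\frac12+c\,m_{g,k}(s)$ with $c>0$ small.

## 4 Consequences for Testing and Mitigation

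**Corollary 1.** *Suppose that $(p_0,p_1)\in\mathcal G$, or that (A1)–(A3) hold. Predictive parity holds at every $w$ if and only if, on the score domain,*
$$m_g(s)=as+b+\frac{u_g(s)}{p_g(s)},\qquad g=0,1,$$
*for some $a,b$ and fields $u_g$ whose extensions by zero are divergence-free. If instead $p_0=p_1$, parity holds at every $w$ if and only if $\operatorname{div}((m_1-m_0)p_0)=0$.*

The mitigation of [5] produces $a=1$, $b=0$ and $u_g=0$. Corollary 1 identifies how much that condition can be relaxed. For example, take $u_0=-u_1=(\partial_2\phi,-\partial_1\phi,0,\dots,0)$ with $\phi$ a small smooth bump, and take $a=1$, $b=0$. Every composite is then calibrated in both groups, although $m_0\ne m_1$.

Affine calibration has two consequences that can be checked without multivariate smoothing:
$$E(Y_k\mid S_k,G)=aS_k+b_k\qquad(k=1,\dots,K),$$
$$E(Y\mid G=1)-E(Y\mid G=0)=a\,\{E(S\mid G=1)-E(S\mid G=0)\}.$$
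The individual calibration curves must be straight lines of one slope, and the vector of base-rate gaps must be a multiple of the vector of mean score gaps.

In particular, suppose that $m_0(s)=m_1(s)=(\phi_1(s_1),\dots,\phi_K(s_K))$. Every model satisfies parity, and so does the full score vector. For a pair in $\mathcal G$, parity nevertheless fails somewhere in every open set of weights, unless the $\phi_k$ are affine with equal slopes.

The conclusion also persists under approximate parity. Below, $dw$ is surface measure on the unit sphere.

**Corollary 2.** *Fix $(p_0,p_1)\in\mathcal G$, a nonempty open subset $W$ of the unit sphere, and $\varepsilon>0$. There is $\delta>0$ such that, whenever $|Y|\le1$ and*
$$\int_W\int|f_0-f_1|\min(D_0,D_1)\,dt\,dw\le\delta,$$
*there are $a,b$ with*
$$\sum_g\int_{|w|=1}\int|f_g(w,t)-at-b\cdot w|\,D_g\,dt\,dw\le\varepsilon.$$

**Remark 2.** The assumptions concern the scores actually deployed. Post-processing changes the score densities, so it is the transformed pair that must satisfy them.

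## 5 Discussion

For one model, calibration is one of many routes to predictive parity. For several models with adjustable weights, we have shown in two settings that calibrating the composites is the only route, up to a common scale and shift.

The results have limits. Genericity in Theorem 1 is in the sense of Baire category, and Corollary 2 gives no rate. Theorem 2 assumes analytic regression functions and uses weights with small negative entries. We do not know whether either of these two requirements can be removed.

## Appendix A: Proof of Theorem 1

We perturb one density by a few very light, very narrow bumps. A bump at $x$ contributes a composite outcome that is linear in $w$. This forces the common curve, evaluated at $(w,w\cdot x)$, to be nearly linear in $w$. Only the functions $at+b\cdot w$ have this property exactly for an open set of points $x$.

### A.1 Supporting Results

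Fix an open ball $U$ with $\overline U\subset\mathcal H$. For $\Theta\in C_c(U)$, put
$$R^*\Theta(s)=\int w\,\Theta(w,w\cdot s)\,dw.$$
Call a measurable function $f$ on $U$ a *link* for $(p_0,p_1)$ if $|f(w,t)|\le|w|$ and there are measurable fields $m_g$ with $|m_g|\le1$ such that
$$\int_U\Theta\, f\,Rp_g=\int p_g\,m_g\cdot R^*\Theta\qquad(\Theta\in C_c(U),\ g=0,1).\tag{1}$$
If $|Y|\le1$, the densities are positive on $\Omega$, and $f_0=f_1$ almost everywhere on $U$, then $f_0$ is a link by Fubini's theorem.

Let $\psi\in L^2(U)$ be orthogonal to all functions $at+b\cdot w$, and let $\eta>0$. Denote by $\mathcal F=\mathcal F(U,\psi,\eta)$ the set of pairs in $\mathcal D^2$ that have a link with $|\int\psi f|\ge\eta$.

**Lemma 2.** *The set $\mathcal F$ is closed and has empty interior.*

*Proof.* Take a convergent sequence of pairs in $\mathcal F$, and pass to weak* limits of their links and fields along a subsequence. The densities converge uniformly, and so do their Radon transforms on $U$. Hence (1) and all the inequalities pass to the limit, so $\mathcal F$ is closed.

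Suppose that $\mathcal F$ has an interior point $(p_0,p_1)$. By shrinking both densities slightly toward a point of $\Omega$, we may assume that their supports are compact in $\Omega$. By compactness of $\overline U$, finitely many closed balls in $\Omega$ suffice for every hyperplane in $\overline U$ to meet the interior of one of them. Mixing small bumps on these balls into $p_0$, we may also assume that $D_0>0$ on $\overline U$.

Let $\Sigma$ be the union of the two supports, and put $V=\Omega\setminus\Sigma$. Every hyperplane in $\mathcal H$ meets $V$, because for $K\ge2$ its intersection with $\Omega$ is not compact.

**Step 1: a continuous representation of the link.** For $\theta\in C_c^\infty(\mathbb R^K)$, let $V_\theta$ be the open set of $x\in V$ such that $(w,w\cdot x)\in U$ for all $w\in\operatorname{supp}\theta$. For $x\in V_\theta$ and $s\in\Sigma$, define
$$k_\theta(x,s)=\frac1{|s-x|}\int_{w\perp s-x}\frac{\theta(w)\,w}{D_0(w,w\cdot x)}\,d\sigma(w),\qquad T_\theta m(x)=\int p_0(s)\,m(s)\cdot k_\theta(x,s)\,ds.$$
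The kernel is smooth because $s\ne x$. Thus $T_\theta m$ is smooth, these functions are locally equicontinuous over $|m|\le1$, and $T_\theta m(x)$ is weak* continuous in $m$.

If $(f,m_0)$ satisfies (1) for $g=0$, then for $\phi\in C_c^\infty(V_\theta)$,
$$\iint\theta(w)\phi(x)f(w,w\cdot x)\,dx\,dw=\int\phi\,T_\theta m_0.\tag{2}$$
To see this, take $\Theta=\theta\,R\phi/D_0$ in (1). For $s\in\Sigma$ we have $R^*\Theta(s)=\int\phi(x)k_\theta(x,s)\,dx$, since both sides equal
$$\lim_{\tau\downarrow0}\frac1{2\tau}\iint I\{|w\cdot(s-x)|<\tau\}\frac{\phi(x)\theta(w)\,w}{D_0(w,w\cdot x)}\,dx\,dw.$$

**Step 2: adding bumps.** Let $x_1,x_2,\dots$ be distinct points forming a dense subset of $V$. Fix $n$ and a smooth density $q$ supported in the unit ball. Set
$$q_{j,r}(s)=r^{-K}q\Big(\frac{s-x_j}r\Big),\qquad p_{1,r}=\frac{p_1+r^L\sum_{j\le n}q_{j,r}}{1+nr^L}.$$
A basic neighborhood in $\mathcal D$ constrains only finitely many derivatives. We can therefore fix an integer $L$ such that $(p_0,p_{1,r})\in\mathcal F$ for all small $r$. Let $f^r,m_0^r,m_1^r$ be a corresponding link and fields.

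We claim that
$$T_\theta m_0^r(x_i)\to0\ \text{ as }r\to0,\qquad\text{if } i\le n,\quad x_i\in V_\theta,\quad\int\theta(w)\,w\,dw=0.\tag{3}$$

Let $M=\sup_U|w|$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-M,M]$, with $\int\tau^j\chi(\tau)\,d\tau=0$ for $0\le j<L$. The moment conditions can be arranged by modifying $\chi$ outside $[-M,M]$. For small $r$, the function
$$\Theta_r(w,t)=\theta(w)\,\chi\big((t-w\cdot x_i)/r\big)$$
is supported in a fixed compact subset of $U$. For any smooth $\Phi$ on $U$, uniformly over $s$ in a compact set not containing $x_i$,
$$R^*(\Phi\Theta_r)(s)=O(r^{L+1}),\qquad\int|\Theta_r(w,w\cdot s)|\,dw=O(r).\tag{4}$$
The second estimate holds because the integrand is bounded and supported in a bounded slab of width $O(r)$. For the first, we may cut off $\Phi$ so that it has compact support. Then
$$R^*(\Phi\Theta_r)(s)=\int J_s(\tau)\chi(\tau/r)\,d\tau,$$
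where $J_s(\tau)$ is the Radon transform of $w\mapsto w\,\theta(w)\Phi(w,w\cdot s)$ at $(s-x_i,\tau)$. Each derivative of $J_s$ is bounded uniformly in $s$. Its Taylor polynomial of degree $L-1$ contributes zero, and the remainder contributes $O(r^{L+1})$.

On the support of $q_{i,r}$ we have $R^*\Theta_r=\int\theta(w)\,w\,dw=0$. On the rest of the support of $p_{1,r}$, estimate (4) applies. Thus (1) for group 1 gives
$$\int\Theta_rf^r\Big(Rp_1+r^L\sum_{j\le n}Rq_{j,r}\Big)=O(r^{L+1}).$$
Now apply (1) for group 0 to the test function $\Theta_r\,Rp_1/D_0$. By (4),
$$\int\Theta_rf^r\,Rp_1=O(r^{L+1}).$$
Subtracting and dividing by $r^L$ yields $\sum_{j\le n}\int\Theta_rf^rRq_{j,r}=O(r)$. The terms with $j\ne i$ are $O(r)$ by the second estimate in (4). In the term $j=i$ the factor $\chi$ equals $1$, so (2) shows that this term is
$$\int q_{i,r}\,T_\theta m_0^r=T_\theta m_0^r(x_i)+o(1).$$
This proves (3).

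**Step 3: passing to the limit.** Take a weak* subsequential limit of $(f^r,m_0^r)$ as $r\to0$, and then a weak* subsequential limit of these limits as $n\to\infty$. The resulting pair $(f,m_0)$ satisfies (1) for $g=0$, and $|\int\psi f|\ge\eta$. By (3), the density of the $x_i$, and continuity,
$$T_\theta m_0=0\ \text{ on }V_\theta\qquad\text{whenever }\int\theta(w)\,w\,dw=0.\tag{5}$$

Fix $(w_0,t_0)\in U$, and choose $x_0\in V$ with $w_0\cdot x_0=t_0$. Take open balls $W\ni w_0$ and $X\ni x_0$, with $X\subset V$, such that $(w,w\cdot x)\in U$ on $W\times X$. Choose $\theta_k\in C_c^\infty(W)$ with $\int\theta_k(w)\,w\,dw=e_k$, and define a smooth field $v$ on $X$ by $v_k=T_{\theta_k}m_0$.

For any $\theta\in C_c^\infty(W)$, we may apply (5) to $\theta-\sum_k(\int\theta w_k)\theta_k$. Together with (2), this gives
$$f(w,w\cdot x)=w\cdot v(x)\quad\text{almost everywhere on }W\times X.$$
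The left side depends on $x$ only through $w\cdot x$. Hence $Dv(x)^\top w$ is parallel to $w$ for almost every $w\in W$, and by continuity for all $w\in W$. A matrix with an open set of eigenvectors is scalar, so $Dv(x)=a(x)I$. Given $j$, choose $k\ne j$. Then $\partial_ja=\partial_k\partial_jv_k=0$, so $v(x)=ax+b$.

It follows that $f=at+b\cdot w$ almost everywhere near $(w_0,t_0)$. Since $U$ is connected, one such formula holds throughout $U$. Thus $\int\psi f=0$, a contradiction. ∎

### A.2 Main Proof

The densities that are positive on $\Omega$ form a $G_\delta$ subset of $\mathcal D$, because positivity on a compact set is an open condition. This subset is dense, as one sees by mixing with a fixed positive density.

Let $\mathcal G$ consist of the pairs of such densities that lie in none of the sets $\mathcal F(U,\psi,1/n)$. Here $U$ ranges over rational balls with closure in $\mathcal H$, $n$ over the positive integers, and $\psi$ over an orthonormal basis of the orthogonal complement of the linear functions in $L^2(U)$. By Lemma 2 and Baire's theorem, $\mathcal G$ is a dense $G_\delta$. For a pair in $\mathcal G$, every link on every such $U$ is linear.

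For (a), scale $Y$ so that $|Y|\le1$. Then $f_0$ is linear on each rational ball with closure in $O$, and hence on $O$ by connectedness.

For (b), take a ball $W\not\ni0$ in the given open set, and apply (a) to the connected open set $\{(w,w\cdot s):w\in W,\ s\in\Omega\}$. The fields $(m_g-as-b)p_g$ then satisfy the first condition of Lemma 1. The second condition is affine calibration. ∎

## Appendix B: Proof of Theorem 2

We expand the common curve in powers of the threshold at a vertex of the cube. The coefficients are homogeneous Laurent polynomials in $w$. Parity near the facets rules out their poles, and homogeneity then leaves only a linear function.

The hypotheses and conclusion are invariant under coordinate permutations and under the reflections $(S_k,Y_k)\mapsto(1-S_k,1-Y_k)$. We use these symmetries to move a vertex to $0$ or a facet to $\{s_K=0\}$. Outside $Q$, the symbols $p_g,m_g$ denote analytic extensions. Radon transforms are always taken over $Q$.

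### B.1 Supporting Results

**Expansion at a vertex.** For a vertex $v$, let $C_v$ be the convex open set of $(w,t)$ with $w\cdot v<t<w\cdot v'$ for all other vertices $v'$. On $C_0$, put $c_k=t/w_k\in(0,1)$. For $\varphi$ analytic near $Q$,
$$R\varphi(w,t)=\frac{t^{K-1}}{(K-1)!\prod_kw_k}\,A\varphi(c),\qquad A\varphi(c)=E\,\varphi(c_1Z_1,\dots,c_KZ_K),$$
where $Z$ is uniform on the probability simplex. The function $A\varphi$ is analytic near $Q$. The operator $A$ multiplies the Taylor coefficient of index $\alpha$ at $0$ by
$$\gamma_\alpha=\frac{(K-1)!\,\alpha!}{(|\alpha|+K-1)!}>0.$$

In particular, $N_g$ and $D_g$ are analytic on $C_0$. The functions $f_0$ and $f_1$ agree on its nonempty open subset where $w$ is near $e_1$, so they agree on all of $C_0$. Call the common function $f$, and put $\rho=D_1/D_0$. We have
$$\rho=\frac{Ap_1}{Ap_0}(c),\qquad f=\sum_kw_k\frac{A(m_{0,k}p_0)}{Ap_0}(c).$$
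For small $c$, it follows that
$$\rho=\sum_{j\ge0}\rho^{(j)}(w)\,t^j,\qquad f=\sum_{j\ge0}f^{(j)}(w)\,t^j.\tag{6}$$
Here $\rho^{(j)}$ and $f^{(j)}$ are Laurent polynomials, homogeneous of degrees $-j$ and $1-j$, respectively.

**Hyperplanes near a facet.** Let $F=\{s_K=0\}$, and write $s=(x,z)$ with $x\in Q'=[0,1]^{K-1}$. For $w=(\delta,1)$, the hyperplane $w\cdot s=t$ is the graph of $\ell(x)=t-\delta\cdot x$. Identify $\ell$ with $(\delta,t)$, and restrict it to a small open ball $B$ about $0$. Define
$$d_g(\ell)=\int_{Q'}p_g(x,\ell(x))\,dx,\qquad n_g(\ell)=\int_{Q'}\big((w\cdot m_g)p_g\big)(x,\ell(x))\,dx.$$
These functions are analytic on $B$, and the integrand of $d_g$ is positive. Let $d_g^\pm,n_g^\pm$ be the same integrals restricted to $\{\pm\ell>0\}$. For $\ell\ne0$ these are continuous, and $D_g=d_g^+$, $N_g=n_g^+$.

For a vertex $v$ of $F$, let $B_v$ be the convex open set of $\ell\in B$ that are positive at $v$ and negative at the other vertices of $F$. These hyperplanes belong to $C_v$. Call $(v,F)$ *bad* if $\rho=d_1/d_0$ throughout $B_v$, and *good* otherwise.

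**Lemma 3.** *If $(v,F)$ is good, then $f=n_0/d_0$ on $B_v$.*

*Proof.* Parity gives $n_0^+d_1^+=n_1^+d_0^+$ on $B\setminus\{0\}$. On the open set of $\ell$ that are positive on $Q'$, this reads $n_0d_1=n_1d_0$. By analyticity, the latter identity holds on all of $B$.

Fix $\ell\in B\setminus\{0\}$. Integrate over the fixed set $\{\ell<0\}$ along the graph of $\lambda\ell$, with weights $(\lambda\delta,1)$. The resulting integrals are analytic in $\lambda\in[-1,1]$. For $\lambda<0$ they are $d_g^+(\lambda\ell)$ and $n_g^+(\lambda\ell)$, which satisfy the parity identity. Continuing to $\lambda=1$ gives $n_0^-d_1^-=n_1^-d_0^-$ at $\ell$.

On $B_v$, the ratios $f^\pm=n_g^\pm/d_g^\pm$ therefore do not depend on $g$. Expanding gives
$$0=n_0d_1-n_1d_0=(f^+-f^-)(d_0^+d_1^--d_1^+d_0^-).\tag{7}$$
Both factors are analytic on $B_v$, since $d_g^+,n_g^+$ are analytic there and $d_g^-=d_g-d_g^+$, $n_g^-=n_g-n_g^+$. One factor must vanish identically. If the second does, then $(v,F)$ is bad. Hence $f=f^+=f^-=n_0/d_0$. ∎

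**Lemma 4.** *Each vertex belongs to at most one bad pair. If $v$ belongs to two good pairs, then $f=a_vt+b_v\cdot w$ on $C_v$ for some $a_v,b_v$.*

*Proof.* Take $v=0$. If $(0,\{s_K=0\})$ is good, then Lemma 3 and (6) give
$$f^{(j)}(\delta,1)=\frac1{j!}\,\partial_t^j(n_0/d_0)(\delta,0)$$
for small $\delta$ with positive entries. The right side is analytic at $\delta=0$. Hence $f^{(j)}$ contains no negative power of any variable other than $w_K$.

Two good facets therefore make every $f^{(j)}$ a polynomial. By homogeneity, $f^{(0)}$ is linear, $f^{(1)}$ is constant, and all other coefficients vanish. The resulting formula extends to $C_0$ by analyticity.

The same argument shows that two bad facets make every $\rho^{(j)}$ a polynomial. Then $\rho$ is a constant $\kappa$, and $A(p_1-\kappa p_0)=0$. Since every $\gamma_\alpha$ is positive, $p_1=\kappa p_0$. Both are densities, so $\kappa=1$, contradicting (A3). ∎

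**Lemma 5.** *Each facet belongs to at most one bad pair. If $K=2$, there are no bad pairs.*

*Proof.* Suppose that $(v,F)$ and $(v',F)$ are bad, where $v=0\ne v'$ and $F=\{s_K=0\}$. Put $\kappa=d_1(0)/d_0(0)$. By (A1) and (A3), there are $j\ge0$ and an analytic function $q\not\equiv0$ such that
$$(p_1-\kappa p_0)(x,z)=z^jq(x)+O(|z|^{j+1})$$
uniformly on $Q'$. Evaluate the identity $d_1^+/d_0^+-\kappa=d_1/d_0-\kappa$ at $\lambda\ell$, divide by $\lambda^j$, and let $\lambda\downarrow0$. For $\ell\in B_v\cup B_{v'}$ we obtain
$$\frac{\int_{\ell>0}\ell^jq\,dx}{\int_{\ell>0}p_0(x,0)\,dx}=P(\ell):=\frac{\int_{Q'}\ell^jq\,dx}{d_0(0)}.\tag{8}$$

The function $P$ is a homogeneous polynomial of degree $j$ in $(\delta,t)$. For $\ell\in B_v$, the maximum of $\ell$ on $Q'$ is $\ell(v)=t$, so (8) gives $|P(\ell)|\le Ct^j$. Letting $t\downarrow0$ with $\delta$ fixed shows that the coefficients of $1,t,\dots,t^{j-1}$ vanish. Thus $P$ is a constant multiple of $\ell(v)^j$. By symmetry it is also a constant multiple of $\ell(v')^j$. If $j\ge1$, this forces $P=0$. If $j=0$, then $P=0$ by the choice of $\kappa$.

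The numerator on the left of (8) therefore vanishes on $B_v$. Substituting $x_k=c_ky_k$ with $c_k=t/\delta_k$, we find that
$$\int_{y\ge0,\ \sum y_k\le1}\Big(1-\sum_ky_k\Big)^jq(c_1y_1,\dots,c_{K-1}y_{K-1})\,dy=0\qquad\text{for all }c\in(0,1)^{K-1}.$$
This integral operator multiplies each Taylor coefficient of $q$ by a positive number. Hence $q\equiv0$, a contradiction.

Now let $K=2$, and let $v,v'$ be the endpoints of $F$, so that $B_{v'}=-B_v$. Suppose that $(v,F)$ is bad, and fix $\ell\in B_v$. The identity $d_1^+d_0=d_0^+d_1$ holds at $\lambda\ell$ for $0<\lambda\le1$. Keep the domain $\{\ell>0\}$ fixed and continue analytically to $\lambda=-1$. This gives $d_1^-d_0=d_0^-d_1$ at $-\ell$, which is equivalent to $d_1^+d_0=d_0^+d_1$ there. So $(v',F)$ is bad as well, which we have excluded. ∎

### B.2 Main Proof

By Lemmas 4 and 5, every vertex belongs to at least two good pairs. Thus $f=a_vt+b_v\cdot w$ on $C_v$ for every $v$.

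Fix $g$, and put $u=(m_g-a_0s-b_0)p_g$, where $(a_0,b_0)$ belongs to the vertex $0$. Then $w\cdot Ru=0$ on $C_0$, that is,
$$\sum_kc_k^{-1}Au_k(c)=0.$$
Write $u_k=\sum_\alpha u_{k,\alpha}s^\alpha$ near $0$. Negative powers of $c_k$ occur only in the $k$th summand, so $u_k$ vanishes on $\{s_k=0\}$. For $\alpha\ge0$, the coefficient of $c^\alpha$ is
$$\frac{(K-1)!\,\alpha!}{(|\alpha|+K)!}\sum_k(\alpha_k+1)\,u_{k,\alpha+e_k}.$$
These coefficients vanish, so $\operatorname{div}u=0$ near $0$, and hence on $Q$.

It remains to show that $u_k$ vanishes on $\{s_k=1\}$. Choose $i\ne k$ such that $F=\{s_i=0\}$ forms a good pair with $0$. Then choose a vertex $v\in F$ with $v_k=1$ such that $(v,F)$ is good. For $K=2$, all pairs are good. For $K\ge3$, each choice has at least two candidates, of which at most one is bad.

By Lemma 3, the analytic function $n_0/d_0$ associated with $F$ equals $a_0t+b_0\cdot w$ on $B_0$ and $a_vt+b_v\cdot w$ on $B_v$. Both formulas hold on all of $B$, so $(a_v,b_v)=(a_0,b_0)$. The vertex $v$ thus gives the same field $u$. Repeating the coefficient argument at $v$ shows that $u_k=0$ on $\{s_k=1\}$.

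The field $u$ is divergence-free in $Q$ and tangent to every facet. By the divergence theorem, its extension by zero is divergence-free on $\mathbb R^K$. This holds for both groups, and Lemma 1 completes the proof. ∎

## Appendix C: Proof of Other Results

*Proof of Lemma 1.* The Fourier transform of $t\mapsto w\cdot Ru(w,t)$ is $\lambda\mapsto w\cdot\hat u(\lambda w)$. The function $\xi\cdot\hat u(\xi)$ is real-analytic, so it vanishes identically if it vanishes on a set of positive measure. Each of the three conditions is therefore equivalent to $\xi\cdot\hat u(\xi)\equiv0$. ∎

*Proof of Theorem 3.* Take $|w|=1$, and take all Radon transforms over the ball.

(a) Let $\omega(t)=R1(w,t)$, a constant multiple of $(1-t^2)^{(K-1)/2}$. Let $P_k$ be the orthogonal polynomials for the weight $\omega$ on $[-1,1]$. Integrating monomials over a slice of the ball shows that, for a polynomial $\varphi$ of degree at most $k$, the ratio $R\varphi/\omega$ is a polynomial in $t$ of degree at most $k$.

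Let $\mathcal V_k$ be the space of polynomials of degree at most $k$ that are orthogonal on the ball to all polynomials of lower degree. For $\varphi\in\mathcal V_k$, the ratio $R\varphi/\omega$ is $\omega$-orthogonal to $1,\dots,t^{k-1}$. Hence
$$R\varphi=\omega(t)P_k(t)H(w),$$
where $H(w)$ is a fixed nonzero multiple of $\int\varphi(s)(w\cdot s)^k\,ds$. The map $\varphi\mapsto H$ is injective, since the powers $(w\cdot s)^k$ span the homogeneous polynomials of degree $k$. By equality of dimensions, it is onto the homogeneous polynomials of degree $k$ in $w$. The Radon transforms of polynomials are therefore exactly the finite sums $\omega\sum_kP_kH_k$ with $H_k$ homogeneous of degree $k$.

Let $d$ bound the degrees of $p_0,p_1$, and take an even $n\ge\max(2d,2)$. For $k\le d$, orthogonality and parity show that $P_nP_k$ is a combination of the $P_j$ with $j\ge n-k\ge k$ and $j-k$ even. On the sphere, $H_k=|w|^{j-k}H_k$, and the latter is a homogeneous polynomial of degree $j$. Consequently $P_n(t)Rp_g=R\varphi_g$ for some polynomial $\varphi_g$.

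Set $m_g(s)=s\,(1+\varepsilon\varphi_g(s)/p_g(s))$. Then $f_g(w,t)=t+\varepsilon tP_n(t)$. This polynomial is nonlinear, and it is strictly increasing on $[-1,1]$ for small $\varepsilon>0$.

(b) Put $\Pi_g(s)=\int_{|s|}^1r\pi_g(r)\,dr$ in the ball. Then $\nabla\Pi_g=-sp_g$, $0\le\Pi_g\le p_g/2$, and $\Pi_g$ vanishes on the boundary. Define the bounded field
$$m_g(s)=s\,\big(1+|s|^2-(K-1)\Pi_g(s)/p_g(s)\big).$$
On the slice $s=tw+y$, with $y\perp w$,
$$(w\cdot m_g)p_g=(t+t^3)p_g-t\operatorname{div}_y(y\,\Pi_g).$$
The last term integrates to zero over the slice, so $f_g(w,t)=t+t^3$. ∎

*Proof of Corollary 1.* Affine calibration implies parity at every $w$, and Theorems 1 and 2 give the converse. Now apply Lemma 1 to $(m_g-as-b)p_g$. If $p_0=p_1$, parity means $N_0=N_1$, and we apply Lemma 1 to $(m_1-m_0)p_0$. ∎

*Proof of Corollary 2.* Suppose not. Then there are fields $m_g^n$ with $|m_g^n|\le1$ for which the first integral tends to zero, while the second exceeds $\varepsilon$ for every $a,b$. Pass to weak* limits $m_g$ along a subsequence, and put $u_n=(m_g^n-m_g)p_g$. By Plancherel's theorem and polar coordinates,
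$$\int_{|w|=1}\int|w\cdot Ru_n|^2\,dt\,dw\le\frac1\pi\int|\hat u_n(\xi)|^2|\xi|^{1-K}\,d\xi.$$
The functions $\hat u_n$ are uniformly bounded and tend to zero pointwise. The integral over $|\xi|\le T$ therefore tends to zero. The integral over $|\xi|>T$ is $O(T^{1-K})$ uniformly in $n$, because the $u_n$ are bounded in $L^2$.

Since $K\ge2$ and the range of $t$ is bounded, $N_g^n\to N_g$ in $L^1$. Both integrals in the corollary are continuous in $(N_0,N_1)$ for this norm. The limit thus satisfies parity at almost every $w\in W$, and hence almost everywhere in the open cone over $W$. By Theorem 1 it is affinely calibrated, with some $a,b$. For these $a,b$ the second integral tends to zero, a contradiction. ∎
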